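# A Unique Tractable Class of Tethered, Translation-Invariant, Finite-Valued Soft Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Soft constraints on times or positions often depend only on where the variables lie relative to one another. We classify the finite languages of such constraints over $\mathbb Z^d$, for every $d$ and all arities, under two assumptions: the penalties are non-negative integers, and the language is *tethered*, meaning that it can express a binary penalty which tends to infinity with distance. Computing the optimal total penalty is NP-hard unless the language is *essentially submodular*. This means that every assignment can be rounded, with no expected loss, onto an embedded grid where each function splits into submodular functions of the separate coordinates. In that case the optimal total penalty is computable in polynomial time, provided that the functions themselves are. The same condition characterises the languages of this kind whose convex relaxation is always exact. For $d=1$ the classification also allows crisp bounds on differences, provided that the tether grows at least linearly.

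## 1. Introduction

Cohen, Cooper, Jeavons and Krokhin (2004) showed that sums of binary submodular functions on a finite ordered domain can be minimised by computing a minimum cut. They also showed that this class is maximal, since adding any other binary function makes the problem NP-hard. Maximality does not exclude tractable classes of a quite different kind, and over finite domains many have since been found.

Several of their motivating constraints, such as "as near as possible" and "as soon as possible after", have a further property: they are unchanged when all the variables are shifted by the same amount. The same is true of the soft temporal constraints of Khatib et al. (2001), and of smoothness penalties on displacement vectors in image analysis. The natural domain for these constraints is the whole lattice $\mathbb Z^d$. In this paper we ask which of them are tractable.

**Example 1.1** Suppose that a delay of $t$ time units incurs the penalty
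$$f(t)=\begin{cases}(t-2)^2&\text{if $t$ is even}\\(t-2)^2+2&\text{if $t$ is odd.}\end{cases}$$
The function $f(x-y)$ is not submodular, yet sums of such terms can be minimised in polynomial time. With $f(x-y-1)$ in its place the problem is NP-hard.

Now suppose that we wish to place points in $\mathbb Z^2$, with penalties $q(x-y-e)$, where $e$ is $(1,0)$ or $(0,1)$. This problem is tractable for $q(t)=t_1^2+t_2^2$ and NP-hard for $q(t)=t_1^2+t_1t_2+t_2^2$, although both forms are convex. All of these claims are proved in Section 6. □

Over finite domains, the complexity of every soft constraint language is now known (Thapper & Živný, 2016; Kozik & Ochremiak, 2015; Kolmogorov et al., 2017; Bulatov, 2017; Zhuk, 2020). The general criterion is algebraic, and does not describe the tractable functions explicitly. Explicit descriptions exist in special cases. For finite-valued languages containing all unary functions the answer is submodularity (Kolmogorov & Živný, 2013; Kolmogorov et al., 2015), whereas graph metrics give a larger family (Hirai, 2016).

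Less is known over infinite domains. Bodirsky, Martin and Mottet (2018) classified the crisp languages definable in $(\mathbb Z,<)$. Bodirsky, Bonnet and Semanišinová (2024) classified the soft languages over $\mathbb Q$ which depend only on the order of the variables, and so take finitely many values. Bodirsky, Mamino and Viola (2018) proved a maximality theorem for submodular piecewise linear homogeneous functions. Convex penalties on time differences are known to be tractable (Morris et al., 2004), as are the more general L-convex functions (Murota, 2003). We know of no earlier classification for unbounded penalties on $\mathbb Z^d$.

We prove a converse to these tractability results. Our languages are finite sets of translation-invariant functions with non-negative integer values. We require that some combination of constraints penalises two variables more and more heavily as they move apart, and we call such a combination a *tether*. No unary constraints are available, and the functions need not be convex, monotone or piecewise linear. Theorem 5.7 shows that such a language is NP-hard unless it consists of at most $d$ independent submodular languages, up to a rounding which loses nothing. In the remaining case the optimal penalty can be computed in polynomial time, if the functions can. When $d=1$ and the tether grows at least linearly, we also allow crisp bounds on differences.

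The proof has two main parts. Section 4 uses the finite-domain theory to show that a language is NP-hard if its convex relaxation over $\mathbb R^d$ ever has a gap. Section 5 determines the languages with no gap. It constructs a random rounding of $\mathbb R^d$ whose distribution is translation-invariant, and shows that iterating this rounding produces ordinary rounding to a randomly shifted grid.

## 2. Definitions

Let $E=\mathbb N\cup\{\infty\}$. Maps are applied to tuples entry by entry. For a tuple $x=(x_1,\dots,x_k)$ of points and a point $t$, we write $x+t$ for $(x_1+t,\dots,x_k+t)$. The norm $\|\cdot\|$ is the maximum norm.

**Definition 2.1** *A function $\phi:(\mathbb Z^d)^k\to E$ is* relative *if $\phi(x+t)=\phi(x)$ for all $x$ and all $t\in\mathbb Z^d$, and the set $\operatorname{dom}\phi=\{x:\phi(x)<\infty\}$ is non-empty.*

An instance $\mathcal P$ of sCSP($\Gamma$) has a finite set $V$ of variables and a finite list of constraints. A constraint $c$ has a scope $(v_1,\dots,v_k)$, a function $\phi_c\in\Gamma$, and a positive rational weight $w_c$. For an assignment $s$ we put $s_c=(s(v_1),\dots,s(v_k))$. The *evaluation* of $s$ is
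$$\Phi_{\mathcal P}(s)=\sum_c w_c\,\phi_c(s_c).$$
An assignment is *feasible* if its evaluation is finite, and an instance is feasible if it has such an assignment. The finite evaluations have a common denominator, so a least evaluation $\operatorname{opt}(\mathcal P)$ exists. An assignment attaining it is a *solution*. We call sCSP($\Gamma$) *tractable* if $\operatorname{opt}(\mathcal P)$ can be computed in polynomial time.

**Definition 2.2** *The* profile *of an instance $\mathcal P$ at two distinct variables $v,v'$ is the function*
$$u(t)=\min\{\Phi_{\mathcal P}(s):s(v)-s(v')=t\}.$$
*It is* coercive *if $\{t:u(t)\le\alpha\}$ is finite for every $\alpha<\infty$. A* tether *for $\Gamma$ is a coercive profile of an instance of* sCSP($\Gamma$) *which is finite on $\{-1,0,1\}^d$.*

We call $\mathcal P$ a *gadget* for $u$. Profiles are closed under positive rational scaling and under reflection, $\check u(t)=u(-t)$. Joining gadgets in parallel or in series shows that they are also closed under sums and under the operation
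$$(u\mathbin\square u')(t)=\min_{t'}\,\bigl(u(t-t')+u'(t')\bigr).$$
All four operations preserve coercivity.

**Definition 2.3** *A finite set $\Gamma$ of relative functions is* admissible *if one of the following holds.*

- **(F)** *All functions in $\Gamma$ are finite-valued, and $\Gamma$ has a tether.*
- **(T)** *We have $d=1$; each $\operatorname{dom}\phi$ is defined by finitely many inequalities $x_i-x_j\le b$ with $b\in\mathbb Z$; and $\Gamma$ has a tether with $u(t)\ge\alpha|t|-\beta$ for some $\alpha>0$ and $\beta$.*

**Example 2.4** A finite set of finite-valued relative functions satisfies (F) as soon as it contains one function $f(x-y)$ with $f(t)\to\infty$ as $\|t\|\to\infty$. The growth may be arbitrarily slow, and the other functions may be bounded.

In case (T), suppose that $\Gamma$ contains $f(x-y)$, where $f$ grows at least linearly and is finite at two consecutive integers. Then $f\mathbin\square\check f$ is a suitable tether. This applies to $|x-y|$, to "as soon as possible after" with a linear or quadratic penalty, and to every penalty whose domain is a bounded interval with at least two points. □

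The *convex envelope* of $\phi$ is defined on real tuples by
$$\hat\phi(x)=\inf\{\mathbb E\,\phi(Y):Y\text{ is a finitely supported random integer tuple with mean }x\}.$$
It is the greatest convex function lying below $\phi$ at all integer tuples.

Throughout, $\theta$ denotes a uniform random point of the unit cube of the appropriate dimension. The tuple $\lfloor x+\theta\rfloor$, rounded down in every coordinate, has mean $x$. When $d=1$ it satisfies every inequality $x_i-x_j\le b$, with $b\in\mathbb Z$, that $x$ satisfies. Hence $\hat\phi$ is finite everywhere in case (F). In case (T) it is finite precisely on the polyhedron defined by the inequalities for $\operatorname{dom}\phi$. Adding an independent copy of $\lfloor t+\theta\rfloor$ to $Y$ shows that $\hat\phi(x+t)=\hat\phi(x)$ for all real $t$.

**Definition 2.5** *A language $\Gamma$ has an* exact relaxation *if, for every instance $\mathcal P$ and every $\xi:V\to\mathbb R^d$,*
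$$\operatorname{opt}(\mathcal P)\le\hat\Phi_{\mathcal P}(\xi):=\sum_c w_c\,\hat\phi_c(\xi_c).$$

We also need the feasible points of the basic linear programming relaxation.

**Definition 2.6** *A* local distribution *$\mu$ for $\mathcal P$ consists of finitely supported rational probability distributions $\mu_v$ on the domain, for each variable $v$, and $\mu_c$ on $\operatorname{dom}\phi_c$, for each constraint $c$. If $c$ has scope $(v_1,\dots,v_k)$, then the $i$th marginal of $\mu_c$ must be $\mu_{v_i}$. The* cost *of $\mu$ is $\sum_c w_c\,\mathbb E_{\mu_c}\phi_c$.*

## 3. Essentially Submodular Languages

A function $\psi$ on $\mathbb Z^k$ is *submodular* if $\psi(x\wedge y)+\psi(x\vee y)\le\psi(x)+\psi(y)$, where $\wedge$ and $\vee$ are the entrywise minimum and maximum. Relative submodular functions are L-convex, and we use the following standard result.

**Theorem 3.1** (Fujishige & Murota, 2000; Murota, 2003, Chapter 7) *A relative function $\psi:\mathbb Z^k\to E$ is submodular if and only if $x\mapsto\mathbb E\,\psi(\lfloor x+\theta\rfloor)$ is convex on $\mathbb R^k$.*

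The forward direction is the convex extension theorem for L-convex functions. In the other direction, convexity at midpoints is discrete midpoint convexity, which implies submodularity.

**Definition 3.2** *A language $\Gamma$ is* essentially submodular *of rank $r$, where $0\le r\le d$, if there are a linear map $A:\mathbb R^d\to\mathbb R^r$ and a map $\iota:\mathbb Z^r\to\mathbb Z^d$, with $A\iota(y)=y$ for all $y$, such that each $\phi\in\Gamma$ satisfies the following conditions.*

- **(S1)** *There are $m\in\mathbb N$ and relative submodular functions $\psi_1,\dots,\psi_r:\mathbb Z^k\to E$ such that*
$$\phi(\iota y)=m+\sum_{j=1}^r\psi_j(y^j)\quad\text{for all }y\in(\mathbb Z^r)^k,$$
*where $y^j$ lists the $j$th coordinates of $y_1,\dots,y_k$.*
- **(S2)** *$\mathbb E\,\phi(\iota\lfloor Ax+\theta\rfloor)\le\phi(x)$ for all $x\in(\mathbb Z^d)^k$.*

Rank 0 means that constant tuples minimise every function. A submodular relative language over $\mathbb Z$ has rank 1, with $A$ and $\iota$ the identity.

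**Proposition 3.3** *An essentially submodular language has an exact relaxation. Moreover, every instance has a solution of the form $\iota\circ y$, with $y:V\to\mathbb Z^r$.*

**Proof:** By (S1) and Theorem 3.1, the function $x\mapsto\mathbb E\,\phi(\iota\lfloor Ax+\theta\rfloor)$ is convex on real tuples. By (S2) it therefore lies below $\hat\phi$. Hence the random assignment $\iota\lfloor A\xi+\theta\rfloor$ has expected evaluation at most $\hat\Phi_{\mathcal P}(\xi)$. This proves exactness, and taking $\xi$ to be a solution proves the second claim. □

**Lemma 3.4** *For a finite essentially submodular language there is a constant $R$ such that, in Proposition 3.3, $y$ can be chosen with values in $\{0,\dots,R|V|\}^r$.*

**Proof:** We may assume that the instance is feasible. Choose $R$ so that every $\psi_j$ has a minimiser with entries in $\{0,\dots,R\}$. Suppose that two consecutive values $l<l'$ taken by the $j$th coordinate of $y$ differ by more than $R$. We claim that lowering all values $\ge l'$ by one does not increase any term. Repeating this step and then translating proves the lemma.

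Consider a term $\psi(x)$, and let $x'$ be the lowered tuple. Choose a minimiser $a$ of $\psi$ with entries between $l$ and $l'-1$. Submodularity gives $\psi(z\wedge a)\le\psi(z)$ for every $z$. Consequently
$$\psi(x\wedge a)\le\psi(x\wedge(a+1))=\psi((x-1)\wedge a)\le\psi(x)<\infty.$$
The tuples $x\wedge a$ and $x-1$ have join $x'$ and meet $(x-1)\wedge a$, so
$$\psi(x')+\psi((x-1)\wedge a)\le\psi(x\wedge a)+\psi(x).$$
Together these inequalities give $\psi(x')\le\psi(x)$. □

**Theorem 3.5** *Let $\Gamma$ be admissible and essentially submodular of rank $r$, and suppose that each $\phi(x)$ is computable in time polynomial in $\max_i\|x_i\|$. Then* sCSP($\Gamma$) *is tractable. If $r\in\{0,d\}$, and in particular if $d=1$, a solution can also be found in polynomial time.*

**Proof:** We first show that the steps $\iota(y+e_j)-\iota(y)$ are bounded. This is clear when $r=0$, and also when $r=d$, since then $\iota=A^{-1}$. Otherwise we are in case (F). In a gadget for the tether, assign $\iota(y+e_j)$ to $v$ and $\iota(y)$ to all other variables. By (S1) the evaluation does not depend on $y$, so coercivity bounds the step.

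By Lemma 3.4, every instance therefore has a solution in a box of side $O(|V|)$ centred at the origin. The least cost of a local distribution supported in this box is the value of a linear program of polynomial size. This value is at most $\operatorname{opt}(\mathcal P)$. Conversely, the means of the $\mu_v$ form a real assignment $\xi$ with $\hat\Phi_{\mathcal P}(\xi)$ at most the cost of $\mu$. So the value is at least $\operatorname{opt}(\mathcal P)$, by Proposition 3.3.

If $r=0$, any constant assignment is a solution. If $r=d$, each coordinate of $y$ is found by minimising a submodular function on a sublattice of $\{0,\dots,R|V|\}^V$ defined by difference inequalities. This takes polynomial time (Schrijver, 2000; Iwata et al., 2001), and we then apply $A^{-1}$. □

For binary languages, each of these $d$ minimisations is a single minimum cut in the graph constructed by Cohen et al. (2004).

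## 4. Inexact Relaxations

In this section we show that any gap in the convex relaxation of an admissible language implies NP-hardness. We rely on the following result about finite domains.

**Theorem 4.1** *Let $\Delta$ be a finite set of $E$-valued functions on a finite domain. Suppose that some instance $\mathcal P$ has a local distribution $\mu$ of cost less than $\operatorname{opt}(\mathcal P)$. Suppose also that each value in the support of each $\mu_v$ is taken by $v$ in some feasible assignment. Then* sCSP($\Delta$) *is NP-hard.*

For finite-valued $\Delta$, which is all that case (F) needs, this is the dichotomy of Thapper and Živný (2016). In general it combines two theorems. A language with no cyclic fractional polymorphism of arity at least 2 is NP-hard (Kozik & Ochremiak, 2015). For a language with one, the basic linear program is exact once each variable is restricted to its feasible values (Kolmogorov et al., 2017). The first theorem is usually stated for cores. A cyclic fractional polymorphism of the core gives one of the whole language, by composition with a fractional homomorphism into the core.

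To apply Theorem 4.1 we must confine variables to a finite set. A *window* is the set of minimisers of a coercive profile which is not identically infinite. Windows are finite, and the operations $\check u$ and $\square$ show that they are closed under negation and Minkowski sums. The next proof interpolates between two functions, a device also used by Thapper and Živný (2016).

**Lemma 4.2** *Let $u$ be a coercive profile with $u(0)<\infty$, and let $t$ minimise $u$. Then some window contains both $0$ and $t$.*

**Proof:** The profile $u_0=u\mathbin\square\check u$ is minimised at $0$, and is finite wherever $u$ is. For $\lambda\in[0,1]$, consider $u_\lambda=(1-\lambda)u_0+\lambda u$ on $\operatorname{dom}u$. Every minimiser $p$ satisfies $\min(u_0(p),u(p))\le\max(u_0(0),u(0))$, so all the minimisers lie in one finite set.

Hence $\min u_\lambda$ is the lower envelope of finitely many rational affine functions of $\lambda$. There are therefore rationals $0=\lambda_0<\dots<\lambda_n=1$ and points $p_1,\dots,p_n$ such that $p_i$ is a minimiser throughout $[\lambda_{i-1},\lambda_i]$. Put $p_0=0$ and $p_{n+1}=t$. The window $W_i$ of minimisers of $u_{\lambda_i}$ over $\mathbb Z^d$ contains $p_i$ and $p_{i+1}$. So $\sum_{i=0}^n(W_i-W_i)$ contains $0$ and $t$. □

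**Proposition 4.3** *Let $\Gamma$ be admissible. If a feasible instance $\mathcal P$ has a local distribution $\mu$ of cost less than $\operatorname{opt}(\mathcal P)$, then* sCSP($\Gamma$) *is NP-hard.*

**Proof:** Let $s$ be a feasible assignment. Choose a finite set $B$ such that each $\mu_v$ is supported in $s(v)+B$. Mix into $\mu$ a small multiple of the local distribution induced by $s+b$, with $b$ uniform in $B$. The cost remains below $\operatorname{opt}(\mathcal P)$. Now $\mu_v$ has support exactly $s(v)+B$, and the support of $\mu_c$ contains $s_c+b$ for each $b\in B$.

We define an instance $\mathcal P'$ with a variable $(v,a)$ for each $a\in s(v)+B$, and one further variable $z$. Its constraints are as follows.

- For each constraint $c$ with scope $(v_1,\dots,v_k)$, and each $x$ in the support of $\mu_c$, apply $\phi_c$ to $((v_1,x_1),\dots,(v_k,x_k))$ with weight $w_c\mu_c(x)$.
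- Join each $(v,a)$ to $z$ by $N$ copies of the tether in series, scaled by $\epsilon>0$.

Choose $N$ to exceed all the numbers $\|a\|$ and $\|s(v)-s(v')\|$. Then choose a rational $\epsilon$ so small that the assignment $(v,a)\mapsto a$, $z\mapsto0$ has evaluation less than $\operatorname{opt}(\mathcal P)$. Let $g$ be a solution to $\mathcal P'$ with $g(z)=0$.

The profile of $\mathcal P'$ at $(v,a)$ and $z$ is coercive, and is minimised at $g(v,a)$. It is finite at $0$, as the assignment $(v',a')\mapsto s(v')-s(v)$, $z\mapsto0$ shows. Adding together the windows given by Lemma 4.2, we obtain one window $W$ containing every value of $g$.

Let $\Delta$ be the restriction of $\Gamma$ to $W$. Replace each value $a$ of each variable $v$ in $\mu$ by $g(v,a)$. This gives a local distribution for $\mathcal P$ over $W$ of cost at most $\Phi_{\mathcal P'}(g)$. This cost is less than $\operatorname{opt}(\mathcal P)$, and hence less than the optimum over $W$. Each value $g(v,s(v)+b)$ occurs in the feasible assignment $v'\mapsto g(v',s(v')+b)$. By Theorem 4.1, sCSP($\Delta$) is NP-hard.

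Finally, we reduce sCSP($\Delta$) to sCSP($\Gamma$). Given an instance over $W$, let $K$ be the sum of the largest finite weighted values of its constraints. Join every variable to one new variable by a gadget for $W$, scaled so that a difference outside $W$ costs more than $K$ extra. After subtracting the gadget minima, the new optimum equals the old one if that is finite, and exceeds $K$ otherwise. □

It remains to turn a real assignment into a local distribution. We do this by averaging over a large box, which hides almost everything about a distribution except its mean.

**Lemma 4.4** *Let $X$ and $X'$ be random points of $\mathbb Z^d$ with finitely supported rational distributions and equal means. Let $Z$ be independent of them and uniform on $Q=\{0,\dots,N-1\}^d$. Then $X+Z$ and $X'+Z$ can be coupled so that they are always within distance $O(1)$, and are equal with probability $1-O(1/N)$. The constants do not depend on $N$.*

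**Proof:** Represent $X$ and $X'$ as uniform choices from lists $a_1,\dots,a_n$ and $b_1,\dots,b_n$. Put $p_l=\sum_{i\le l}(b_i-a_i)$, so that $p_0=p_n=0$. We must match the points $a_l+z$ with the points $b_l+z$, both indexed by $(l,z)\in\{1,\dots,n\}\times Q$.

The classes
$$C_q=\{(l,\,q+p_{l-1}-a_l):1\le l\le n\},\qquad q\in\mathbb Z^d,$$
partition $\{1,\dots,n\}\times\mathbb Z^d$. On $C_q$, the points $a_l+z$ are the $q+p_{l-1}$, and the points $b_l+z$ are the $q+p_l$. These are the same multiset. So we can match equal points on every class contained in the index set. Only $O(N^{d-1})$ indices remain, and for those we match $a_l+z$ with $b_l+z$. □

**Proposition 4.5** *Let $\Gamma$ be admissible, and suppose that $\hat\Phi_{\mathcal P}(\xi)<\infty$. Then $\mathcal P$ is feasible, and for every $\epsilon>0$ it has a local distribution of cost at most $\hat\Phi_{\mathcal P}(\xi)+\epsilon$.*

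**Proof:** The assignment $\lfloor\xi\rfloor$ is feasible. Choose finitely supported $Y_c$ with mean $\xi_c$ such that $\sum_c w_c\,\mathbb E\,\phi_c(Y_c)<\hat\Phi_{\mathcal P}(\xi)+\epsilon$. With the supports fixed, the conditions on $\xi$ and on the probabilities define a rational polyhedron. We may therefore take both to be rational without increasing this sum. It now suffices to find local distributions in which each $\mathbb E_{\mu_c}\phi_c$ tends to $\mathbb E\,\phi_c(Y_c)$.

*Case (F).* With $Z$ as in Lemma 4.4, let $\mu_v$ be the distribution of $\lfloor\xi(v)+\theta\rfloor+Z$. To sample from $\mu_c$, first sample $Y_c+Z$. Then use the coupling of Lemma 4.4 to replace its $i$th entry by a point with distribution $\mu_{v_i}$, for each $i$. The tuple changes with probability $O(1/N)$. Up to translation, the result lies in a finite set independent of $N$. So the cost converges as $N\to\infty$.

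*Case (T).* Here the changes must also preserve feasibility. Put $Y'_c=\lfloor\xi_c+\theta\rfloor$, and choose an integer $R\ge1$ such that all entries of all $Y_c$ and $Y'_c$ lie in $[-R,R]$. Fix $c$. Let $\mathcal I$ consist of all the inequalities $x_i-x_j\le2R$, together with those defining inequalities of $\operatorname{dom}\phi_c$ which have $b\le2R$. Both $Y_c$ and $Y'_c$ satisfy $\mathcal I$, and $\phi_c$ is bounded on the integer solutions of $\mathcal I$. Define measures
$$\nu=\sum_{0\le z<N}\operatorname{law}(Y_c+z),\qquad \nu'=\sum_{-4R\le z<N+4R}\operatorname{law}(Y'_c+z).$$
The marginal $\nu_i$ gives mass at most 1 to each integer and is supported in $[-R,N+R)$, where $\nu'_i$ gives mass exactly 1. So $\nu'_i-\nu_i$ is a non-negative measure of mass $8R$. Let $F_i$ be its cumulative distribution function.

Take an inequality $x_i-x_j\le b$ from $\mathcal I$ and an integer $l$. With $S=\{x:x_i\le l+b,\ x_j>l\}$ we have
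$$F_i(l+b)-F_j(l)=\nu'(S)-\nu(S).$$
For an outcome $x$ of $Y_c$ or $Y'_c$, there are exactly $b-x_i+x_j$ integers $z$ with $x+z\in S$, and they all lie in $(l-R,l+3R]$. If this interval contains no integer of $[0,N)$, then $\nu(S)=0$. Otherwise it lies within the range of summation for $\nu'$, so $\nu'(S)=b-\xi(v_i)+\xi(v_j)\ge\nu(S)$. In both cases $F_i(l+b)\ge F_j(l)$.

It follows that, for each $\lambda\in(0,8R]$, the tuple of quantiles $q_i(\lambda)=\min\{l:F_i(l)\ge\lambda\}$ satisfies $\mathcal I$. Let $\delta$ be the image of Lebesgue measure under $\lambda\mapsto q(\lambda)$, and put $\mu_c=(\nu+\delta)/(N+8R)$. Its $i$th marginal is $\nu'_i/(N+8R)$, which depends only on $v_i$. As $N\to\infty$ the share of $\delta$ tends to zero, so the cost converges. □

Propositions 4.3 and 4.5 give the following result.

**Corollary 4.6** *If an admissible language $\Gamma$ does not have an exact relaxation, then* sCSP($\Gamma$) *is NP-hard.*

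## 5. Exact Relaxations

Until Theorem 5.7, let $\Gamma$ be an admissible language with an exact relaxation. We shall show that it is essentially submodular.

We first enlarge $\Gamma$. Scale the tether $u$ so that it takes values in $E$, and write $t^{(i)}$ for the tuple with $t$ in position $i$ and $0$ elsewhere. In case (T) put $H=u+\check u$. In case (F) put
$$H(t)=u(t)+u(-t)+\sum_{\phi\in\Gamma}\sum_i\bigl(\phi(t^{(i)})+\phi(-t^{(i)})\bigr).$$
Then $H$ is an even tether. We add the function $\eta(x,y)=H(x-y)$ to $\Gamma$. Its envelope is $\hat H(x-y)$, where the envelope $\hat H$ of $H$ is bounded on $[-1,1]^d$.

The enlarged language is admissible, since a projection of a system of difference inequalities is another such system. It also has an exact relaxation. To see this, replace each $\eta$-constraint by a gadget for $H$. Given a random pair $Y$ with the required mean, extend each outcome optimally to the gadget and take means. This extends the real assignment to the gadget, with relaxed cost at most $\mathbb E\,\eta(Y)$.

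By a *random map* we mean a stochastic process $\rho$, indexed by a real vector space, with $\rho(0)=0$. It is *stationary* if, for every $t_0$, the process $t\mapsto\rho(t+t_0)-\rho(t_0)$ has the same finite-dimensional distributions as $\rho$. No measurability in $t$ is needed, because each argument below uses only countably many points.

**Lemma 5.1** *There is a stationary random map $\rho:\mathbb R^d\to\mathbb Z^d$ such that*
$$\mathbb E\,\phi(\rho x)\le\hat\phi(x)\quad\text{for all }\phi\in\Gamma\text{ and all real tuples }x.\tag{1}$$

**Proof:** Fix a finite set $X\subset\mathbb R^d$ containing $0$, and $\epsilon\in(0,1)$. We first obtain (1) on $X$, up to an additive error $\epsilon$, by the usual duality argument for fractional homomorphisms (compare Kolmogorov et al., 2015).

Let $I$ be the set of pairs $(\phi,x)$, where $x$ has entries in $X$ and $\hat\phi(x)<\infty$. Let $b\in\mathbb R^I$ list the values $\hat\phi(x)$. Let $K\subseteq\mathbb R^I$ be the convex hull of all finite vectors $(\phi(gx))_{(\phi,x)\in I}$, where $g:X\to\mathbb Z^d$. A positive rational vector $w$ of weights makes $I$ into an instance with variable set $X$. By exactness, some $z\in K$ has $w\cdot z\le w\cdot b$.

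Suppose that no point of $K$ is less than $b+\epsilon$ in every entry. Separation gives $w\ge0$, with entries summing to 1, such that $w\cdot z\ge w\cdot b+\epsilon$ on $K$. The points of $K$ are non-negative, so increasing $w$ slightly to a positive rational vector gives a contradiction. Hence the required distribution on maps $g$ exists. Translate so that $g(0)=0$, and extend $g$ by zero outside $X$.

Identify the law of a random map with the family of probabilities $\Pr[\rho(t_1)=a_1,\dots,\rho(t_n)=a_n]$. This is a point of a compact product of copies of $[0,1]$. For $n\ge\max(1,\|t\|)$, write $\rho(t)$ as the sum of the $n$ increments $\rho(lt/n)-\rho((l-1)t/n)$. Inequality (1) for $\eta$, even with error $\epsilon$, bounds the expected value of $H$ on each increment. Since $H$ is coercive, the distributions of $\rho(t)$ are uniformly tight.

Thus no mass is lost when we take a limit point as $X$ increases and $\epsilon\to0$. The limit is the law of a random map, by Kolmogorov's extension theorem. It satisfies (1), since the expectation is a sum of non-negative terms and every finite partial sum passes to the limit. The same reasoning shows that the convex set of all laws satisfying (1) is compact.

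The shifts $\rho\mapsto\rho(\cdot+t_0)-\rho(t_0)$ are commuting affine maps of this set into itself, and they are continuous by tightness. The Markov–Kakutani theorem gives a common fixed point. □

Next we discard the directions which can be collapsed at no cost. Let $\mathcal L$ be the set of linear maps $L:\mathbb R^d\to\mathbb R^d$ with $\hat\phi(Lx)\le\hat\phi(x)$ for all $\phi\in\Gamma$ and all $x$. This set is convex, is closed under composition, and contains the identity. Choose an idempotent $P\in\mathcal L$ of least rank $r$. Let $U$ be its image, and let $h$ be the restriction of $\hat H$ to $U$.

**Lemma 5.2**

1. *There are $\alpha>0$ and $\beta$ such that $h(t)\ge\alpha\|t\|-\beta$ on $U$.*
2. *If $L:U\to U$ is linear, and $\hat\phi(Lx)\le\hat\phi(x)$ for all $\phi\in\Gamma$ and all tuples $x$ over $U$, then $L$ is the identity.*

**Proof:** We may assume that $r\ge1$.

1. In case (T), the bound on the tether passes to its envelope. In case (F), if the bound fails, then the even convex function $h$ is bounded on some line $\mathbb Ra\subseteq U$. The definition of $H$ gives $\hat\phi(t^{(i)})\le\hat H(t)$. A finite convex function which is bounded on a line is constant on every parallel line. So $\hat\phi$ is unchanged when a multiple of $a$ is added to any one argument. Following $P$ by a projection of $U$ along $a$ now gives an idempotent in $\mathcal L$ of smaller rank, a contradiction.

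2. Since $h(L^nt)\le h(t)$, part 1 shows that the powers of $L$ are bounded.

   In case (F), their averages converge to a projection $Q$ onto the fixed space of $L$. By convexity and continuity of the envelopes, $QP$ is an idempotent in $\mathcal L$. By minimality $Q$ is the identity, and hence so is $L$.

   In case (T), $U=\mathbb R$ and $L$ is a scalar in $[-1,1]$. If $L\ne1$, then $\mathcal L$ contains every $\epsilon\in(0,1]$. We show that $0\in\mathcal L$, contradicting $r=1$.

   Let $x$ minimise $\phi$, with value $m$. Then $\hat\phi(\epsilon x)=m$ for all $\epsilon\in(0,1]$, so each defining inequality $x_i-x_j\le b$ has $b\ge0$. Take $Y$ with mean $\epsilon x$ and $\mathbb E\,\phi(Y)<m+\frac12$. It minimises $\phi$ with probability greater than $\frac12$. In each inequality with $b=0$, its slack is a non-negative integer with mean $O(\epsilon)$. For small $\epsilon$, therefore, some minimiser $x'$ satisfies all these inequalities with equality. The convex function $\lambda\mapsto\hat\phi(\lambda x')$ is then finite on a neighbourhood of $0$, and equals $m$ on $(0,1]$. By continuity $\hat\phi(0)=m$. This holds for every $\phi$, so $0\in\mathcal L$. □

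Call a random map $\tau:U\to U$ *improving* if it is stationary and $\mathbb E\,\hat\phi(\tau x)\le\hat\phi(x)$ for all $\phi\in\Gamma$ and all tuples $x$ over $U$.

**Lemma 5.3** *If $\tau$ is improving, then $\mathbb E\,\tau(t)=t$ for all $t\in U$, and $\mathbb E\,\hat\phi(\tau x)=\hat\phi(x)$ for all $\phi\in\Gamma$ and all tuples $x$ over $U$.*

**Proof:** We have $\mathbb E\,h(\tau(t))\le h(t)$, so Lemma 5.2(1) bounds $\mathbb E\|\tau(t)\|$ for $\|t\|\le1$. By stationarity, $L(t)=\mathbb E\,\tau(t)$ exists for all $t$ and is additive. It is bounded near $0$, and hence linear. Jensen's inequality gives
$$\hat\phi(Lx)\le\mathbb E\,\hat\phi(\tau x)\le\hat\phi(x).$$
By Lemma 5.2(2), $L$ is the identity, and equality holds throughout. □

Let $\sigma$ be the restriction of $P\circ\rho$ to $U$. Since $\hat\phi(\sigma x)\le\hat\phi(\rho x)\le\phi(\rho x)$, it is improving. Comparing Lemma 5.3 with (1), we find that for every tuple $x$ over $U$ with $\hat\phi(x)<\infty$,
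$$\phi(\rho x)=\hat\phi(\sigma x)\quad\text{almost surely.}\tag{2}$$

The set $P(\mathbb Z^d)$ may be dense in $U$. Nevertheless, there is a set $J$, with finitely many points in each bounded region, such that each $\sigma(t)$ lies in $J$ almost surely. In case (T) take $J=\mathbb Z\cap U$. In case (F) take
$$J=\{Pa:a\in\mathbb Z^d,\ H(a)=h(Pa)\}.$$
This set contains $\sigma(t)$ by (2). It has finitely many points in each bounded region, because $h$ is bounded there and $H$ is coercive.

The next lemma uses this discreteness to find coordinate axes in $U$.

**Lemma 5.4** *There is a basis $a_1,\dots,a_r$ of $U$ such that, for all $j$, all $t\in U$ and all $\lambda\ge0$,*
$$\sigma(t+\lambda a_j)-\sigma(t)\in\mathbb R_{\ge0}\,a_j\quad\text{almost surely.}\tag{3}$$

**Proof:** Assume that $r\ge1$. Call a function $g$ on $U$ *stable* if $\mathbb E\,g(\sigma(t))\le g(t)$ for all $t$. We shall construct a stable norm.

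The function $h$ is stable and convex. It is also closed: it is finite in case (F), and in case (T) it interpolates linearly between consecutive integers. By Lemma 5.2(1) its convex conjugate is finite near $0$, and hence differentiable at some arbitrarily small linear functional $\ell$ (Rockafellar, 1970, Theorem 25.5). Then $h-\ell$ tends to infinity and has a unique minimiser. Put $h_1=h-\ell-\min(h-\ell)$, which is stable by Lemma 5.3.

Now define
$$g(t)=\min_{p\in U}\bigl(h_1(p+t)+h_1(p)\bigr).$$
This function is convex, even, non-negative and finite near $0$, and it vanishes exactly at $0$. It is stable, because for every $p$
$$\mathbb E\,g(\sigma(t))=\mathbb E\,g(\sigma(p+t)-\sigma(p))\le\mathbb E\,h_1(\sigma(p+t))+\mathbb E\,h_1(\sigma(p))\le h_1(p+t)+h_1(p).$$

The non-zero points of $J$ are bounded away from $0$. By convexity there is therefore $\alpha>0$ with $g(p)\ge\alpha\|p\|$ for all $p\in J$. Stability extends this bound to the whole of $U$:
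$$g(t)\ge\mathbb E\,g(\sigma(t))\ge\alpha\,\mathbb E\|\sigma(t)\|\ge\alpha\|t\|.$$
Hence the decreasing limit $\kappa(t)=\lim_n n\,g(t/n)$ is a norm.

Write $\sigma(t)=X_1+\dots+X_n$, where each $X_l$ is distributed as $\sigma(t/n)$. Since $\kappa\le g$, we have
$$\mathbb E\,\kappa(\sigma(t))\le\sum_l\mathbb E\,g(X_l)\le n\,g(t/n).$$
Letting $n\to\infty$ shows that $\kappa$ is stable.

The exposed points of the unit ball of $\kappa$ are dense among its extreme points (Rockafellar, 1970, Theorem 18.6), so they span $U$. Choose a basis among them. For each $a_j$ there is a linear functional $\ell_j$ such that $\kappa-\ell_j$ is non-negative and vanishes exactly on $\mathbb R_{\ge0}\,a_j$. This function is stable, so it vanishes almost surely at $\sigma(\lambda a_j)$. Stationarity now gives (3). □

**Lemma 5.5** *The vectors $a_j$ can be rescaled so that, when they are used to identify $U$ with $\mathbb R^r$, we have $\sigma(y)=y$ almost surely for all $y\in\mathbb Z^r$, and*
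$$\hat\phi(x)=\mathbb E\,\hat\phi(\lfloor x+\theta\rfloor)\quad\text{for all }\phi\in\Gamma\text{ and all tuples }x\text{ over }U.\tag{4}$$

**Proof:** Let $\sigma_1,\sigma_2,\dots$ be independent copies of $\sigma$, and put $\tau_n=\sigma_n\circ\dots\circ\sigma_1$. These compositions are well defined because $J$ is countable. Conditioning on $\tau_{n-1}$ shows that each $\tau_n$ is improving and satisfies (3). By (3), the $j$th coordinate of $\tau_n(t)$ almost surely equals that of $\tau_n(t_ja_j)$, where $t=\sum_jt_ja_j$. It is non-negative if $t_j\ge0$, and non-positive if $t_j\le0$.

By Lemma 5.3, each coordinate of $\tau_n(t)$ is a martingale in $n$. Since it has constant sign, it converges almost surely. As $\tau_n(t)$ lies in $J$, the sequence is eventually constant. Denote its limit by $\tau(t)$. Stationarity and (3) pass to the limit, and Fatou's lemma shows that $\tau$ is improving.

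Let
$$\Pi=\{t\in U:\sigma(t)=t\text{ almost surely}\}.$$
By stationarity $\Pi$ is a group, and it is contained in $J$. The sequence $\tau_n(t)$ is a Markov chain on $J$, and has probability zero of remaining for ever at any state outside $\Pi$. Hence $\tau(t)\in\Pi$ almost surely.

In particular, $\tau(\lambda a_j)$ lies in the discrete group $\Pi\cap\mathbb Ra_j$. This group is non-trivial, since $\mathbb E\,\tau(a_j)=a_j$. Multiply $a_j$ by a positive number so that it becomes a generator. Then $\mathbb Z^r\subseteq\Pi$, which is the first claim.

We now identify the law of $\tau$. Fix a positive integer $q$. Almost surely, on the countable set $(\frac1q\mathbb Z)^r$, the $j$th coordinate of $\tau(t)$ is a non-decreasing integer-valued function of $t_j$ alone. This function vanishes at $0$, and increases by 1 when $t_j$ does. So on this set $\tau$ is one of the $q^r$ maps
$$t\mapsto\lfloor t+m/q\rfloor,\qquad m\in\{0,\dots,q-1\}^r.$$
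Shifts by elements of $(\frac1q\mathbb Z)^r$ permute these maps transitively, so by stationarity they are equally likely.

For real $t$, the point $\tau(t)$ lies coordinatewise between $\tau(\lfloor qt\rfloor/q)$ and $\tau(\lceil qt\rceil/q)$. These two points agree with probability at least $1-r/q$. Letting $q\to\infty$, we see that $\tau$ has the finite-dimensional distributions of $t\mapsto\lfloor t+\theta\rfloor$. Lemma 5.3 now gives (4). □

**Proposition 5.6** *The language $\Gamma$ is essentially submodular.*

**Proof:** Use the coordinates of Lemma 5.5, and let $A$ be $P$, regarded as a map to $\mathbb R^r$. For $\phi\in\Gamma$, let $\psi$ be the restriction of $\hat\phi$ to tuples over $\mathbb Z^r\subseteq U$.

For such a tuple $y$ we have $\sigma y=y$ almost surely. If $\psi(y)<\infty$, then (2) gives $\phi(\rho y)=\psi(y)$ almost surely. If $\psi(y)=\infty$, the same equation follows from $\phi(\rho y)\ge\hat\phi(\sigma y)$. These are countably many conditions. So some outcome $\iota$ of $\rho$ on $\mathbb Z^r$ satisfies $A\iota(y)=y$ and $\phi\circ\iota=\psi$ for all $\phi$. Condition (S2) follows from (4):
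$$\mathbb E\,\phi(\iota\lfloor Ax+\theta\rfloor)=\hat\phi(Px)\le\hat\phi(x)\le\phi(x).$$

To prove (S1), we first show that $\psi$ is a sum of functions of the separate coordinates. This is trivial unless $r\ge2$, in which case $\psi$ is finite. Let $e$ raise the $j$th coordinate of one argument by 1, and let $e'$ raise the $j'$th coordinate of one argument by 1, where $j\ne j'$. The coordinates of $\theta$ are independent, so by (4) the function $\hat\phi(y+\lambda e+\lambda'e')$ is the bilinear interpolation of its values at the corners of $[0,1]^2$. It is also convex, so the coefficient of $\lambda\lambda'$ is zero:
$$\psi(y+e+e')-\psi(y+e)-\psi(y+e')+\psi(y)=0.$$
Thus $\psi(y+e)-\psi(y)$ depends only on $y^j$, and $\psi$ splits as claimed.

Since $\psi$ takes values in $E$, we can subtract the minimum from each summand and write $\psi=m+\sum_j\psi_j(y^j)$, with each $\psi_j$ taking values in $E$. Up to a constant, $\psi_j$ is the restriction of $\hat\phi$ to integer tuples on the $j$th axis, so it is relative. By (4), the function $\mathbb E\,\psi_j(\lfloor x+\theta\rfloor)$ is, up to the same constant, the restriction of $\hat\phi$ to real tuples on that axis. It is therefore convex, and $\psi_j$ is submodular by Theorem 3.1. □

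Our main result now follows from Proposition 3.3, Theorem 3.5, Corollary 4.6 and Proposition 5.6.

**Theorem 5.7** *Let $\Gamma$ be an admissible language over $\mathbb Z^d$.*

1. *$\Gamma$ has an exact relaxation if and only if it is essentially submodular.*
2. *If $\Gamma$ is essentially submodular, and each $\phi(x)$ is computable in time polynomial in $\max_i\|x_i\|$, then* sCSP($\Gamma$) *is tractable.*
3. *If $\Gamma$ is not essentially submodular, then* sCSP($\Gamma$) *is NP-hard.*

## 6. Applications

We now work out what Theorem 5.7 says about some familiar constraints. In one dimension, the only freedom is a change in the unit of time.

**Corollary 6.1** *An admissible language over $\mathbb Z$ is essentially submodular if and only if one of the following holds.*

1. *Constant tuples minimise every function.*
2. *There is an integer $p\ge1$ such that every $\phi$ is submodular on $(p\mathbb Z)^k$, and $\mathbb E\,\phi(p\lfloor x/p+\theta\rfloor)\le\phi(x)$ for all $x\in\mathbb Z^k$.*

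*For $\phi(x,y)=f(x-y)$, condition 2 says that the linear interpolation of $f$ between consecutive multiples of $p$ is convex and nowhere exceeds $f$.*

**Proof:** Rank 0 is condition 1. In rank 1 we must have $\iota(y)=py$ and $Ax=x/p$ for some non-zero integer $p$. Neither (S1) nor (S2) depends on the sign of $p$. For $f(x-y)$, the expectation in condition 2 is the stated interpolation, so the last sentence follows from Theorem 3.1. □

**Example 6.2** The function $f$ of Example 1.1 satisfies condition 2 with $p=2$. The shifted function $f'(t)=f(t-1)$ has the unique minimiser 3, so condition 1 fails and $p$ must divide 3. Its values at $0,1,2,3$ are $11,4,3,0$. These are not convex, which excludes $p=1$. The interpolation for $p=3$ exceeds $f'(1)$. Hence $f(x-y-1)$ is NP-hard. □

**Example 6.3** Khatib et al. (2001) studied temporal constraints which restrict a difference to an interval and attach a semi-convex preference to it. They proved tractability when an assignment is judged by its worst constraint. Cohen et al. (2004) observed that this result could not be compared directly with theirs, in which penalties are added.

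Corollary 6.1 settles the additive problem over integer time for every finite set of penalties on bounded intervals. If some interval has at least two points, the language is admissible by Example 2.4. Otherwise the problem is just a consistency check.

For instance, the semi-convex penalty with values $0,2,3$ on the interval $\{2,3,4\}$ is tractable, with $p=2$. The same values on $\{1,2,3\}$ are NP-hard: condition 1 fails, the unique minimiser forces $p=1$, and the values are not convex. □

In higher dimensions the answer is simplest when unit offsets are available.

**Corollary 6.4** *Let $\Gamma$ satisfy (F). Suppose that, for each standard basis vector $e_j$, it contains a function $f(x-y)$ such that $e_j$ is the unique minimiser of $f$. Then $\Gamma$ is essentially submodular if and only if $\mathbb Z^d$ has a basis in which every function of $\Gamma$ is a sum of relative submodular functions of the separate coordinates.*

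**Proof:** Given such a basis, let $A$ be its coordinate map. Then (S2) holds with equality.

Conversely, (S2) at $x=(e_j,0)$ gives $\iota\lfloor Ae_j+\theta\rfloor-\iota(0)=e_j$ almost surely. Applying $A$ shows that $Ae_j$ is integral. By (S1), the value $f(\iota(y+Ae_j)-\iota(y))$ does not depend on $y$, so $\iota(y+Ae_j)=\iota(y)+e_j$ for all $y$. Hence $\iota(At)=\iota(0)+t$ for all $t\in\mathbb Z^d$. So $A:\mathbb Z^d\to\mathbb Z^r$ is injective as well as surjective, and (S1) gives the required decomposition. □

**Example 6.5** Let $q$ be an integer-valued positive definite quadratic form on $\mathbb Z^d$. By Corollary 6.4, the language $\{q(x-y-e_j):1\le j\le d\}$ is tractable if $\mathbb Z^d$ has a basis which is orthogonal for $q$, and is NP-hard otherwise. The form $t_1^2+t_1t_2+t_2^2$ has six shortest vectors, whereas a form on $\mathbb Z^2$ with an orthogonal basis has at most four. This completes Example 1.1.

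Similarly, the maximum norm on $\mathbb Z^2$ has eight shortest vectors, so it does not split in any basis. The penalties $\|x-y-a\|$ with $a\in\{(1,0),(0,1)\}$ are therefore NP-hard. With $a\in\{(1,1),(1,-1)\}$ they are tractable. To see this, take $At=\frac12(t_1+t_2,\,t_1-t_2)$ and $\iota=A^{-1}$, and note that $\|t\|=|(At)_1|+|(At)_2|$. □

The last two examples explain two features of our definitions.

**Example 6.6** The map $\iota$ cannot always be affine. On $\mathbb Z^2$, consider $f(x-y)$, where
$$f(t)=|t_1-1|+\bigl\lfloor|t_2-\sqrt2\,t_1|\bigr\rfloor.$$
Take $At=t_1$ and $\iota(y)=(y,\lfloor\sqrt2\,y\rfloor)$. The second term vanishes on every difference $\iota(y)-\iota(y')$, so (S1) and (S2) hold.

Suppose that some affine $\iota$ also worked. By (S2), $f$ vanishes on some difference of its values, so some step $b=\iota(e_j)-\iota(0)$ has $b_1\ne0$. By (S1) the sequence $f(nb)$ is convex. Its increments are bounded integers, so they are eventually constant. This is impossible, because $f(nb)/n$ tends to an irrational number. □

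**Example 6.7** The tether cannot be omitted. Let $\phi(x,y)$ be 1 if $x=y$, and 0 otherwise. Every injective assignment is a solution, so $\{\phi\}$ is tractable. However, $\hat\phi$ is identically zero, so the instance with the single constraint $\phi(v,v)$ has a gap. By Proposition 3.3 the language is not essentially submodular. □

## 7. Conclusion

Cohen et al. (2004) proved that the binary submodular constraints form a maximal tractable class. We have shown that, among finite tethered languages of translation-invariant functions with non-negative integer values, submodularity is the only source of tractability unless P = NP. In every dimension and for all arities, a language which is not NP-hard can be rounded onto a grid on which it splits into one-dimensional submodular languages. The same holds for temporal constraints with crisp difference bounds and a tether of at least linear growth. The first part of Theorem 5.7 involves no complexity assumption: it characterises L-convexity, up to sums and rounding, by exactness of the convex relaxation.

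Three questions remain open. First, for ranks strictly between $0$ and $d$ our algorithm computes only the optimal evaluation. Constructing a solution by our method needs a table of $\iota$ on a box of side $O(|V|)$, and we do not know whether such a table can always be computed efficiently. Second, we have not treated infinite values when $d\ge2$. Third, languages without a tether include further tractable cases, as Example 6.7 shows, and they will need a different description.
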